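# Near-Optimal Mixing Weights Without Link Knowledge in Non-Coherent Over-the-Air Decentralized Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Coherent Over-the-Air Decentralized Gradient Descent (NCOTA-DGD) needs no weight design, because the average channel gains serve as its mixing weights. This paper asks how much is lost by accepting these weights, and whether the loss can be avoided without learning the links. We first show that the loss is unbounded. For every placement of $N$ nodes in the plane and every average-preserving power control, the algebraic connectivity is $\mathcal O(1/\log N)$ in free space, and polynomially small for larger path loss exponents. We then give a non-coherent scheme in which randomly self-elected relays collect energy and return it through the same gain controls. Its mean weights are exactly symmetric, and neither its frame length nor its variance bound depends on $N$. For every placement, its Laplacian dominates, up to a constant, that of every weight design the links can support, including the fastest-mixing design computed from the full topology. The only preparation is a calibration of $\mathcal O(\log^2N)$ channel uses. For strongly-convex problems on dense networks, the mean squared error after $n$ frames is $\mathcal O(1/\sqrt n)$, uniformly in the number and positions of the nodes.

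## I. Introduction

In many sensing and learning tasks, $N$ wireless devices must solve

$$\mathbf w^*=\arg\min_{\mathbf w\in\mathbb R^d}F(\mathbf w),\qquad F(\mathbf w)=\frac1N\sum_{i=1}^Nf_i(\mathbf w),\tag{P}$$

where $f_i$ is private to node $i$ and no server is available. Decentralized Gradient Descent (DGD) does so by iterating

$$\mathbf w_i\gets\mathbf w_i+\gamma\sum_j\omega_{ij}(\mathbf w_j-\mathbf w_i)-\eta\nabla f_i(\mathbf w_i).\tag{DGD}$$

Its speed depends on the algebraic connectivity of the mixing weights $\omega_{ij}$. The best weights solve a semidefinite program whose input is the network topology [6].

Michelusi's NCOTA-DGD [1] bypasses this design step. Nodes encode their states as energies and transmit simultaneously. Energies add on average, so each receiver obtains an unbiased estimate of the sum in (DGD), with $\omega_{ij}$ proportional to the average channel gain $\Lambda_{ij}$. No scheduling or channel state information (CSI) is needed, and the frame length does not grow with $N$.

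The weights, however, are now chosen by propagation. Improving them is difficult for two reasons.

1. *Near-far effect.* Nearby transmitters take up most of a receiver's weight, although the distant ones carry information across the network.
2. *Symmetry.* Receivers could normalize their inputs, or nodes could transmit rarely and rely on capture. In general both make the weights unbalanced, and DGD then solves a reweighted problem instead of (P).

We therefore ask: *can nodes that know nothing about their individual links mix as well as if the weights had been optimized for them?*

### A. Novelty and Contributions

We answer affirmatively, up to a factor that depends only on the path loss law.

1. **Path gains do not scale (Theorem 3).** In the plane, their algebraic connectivity vanishes as $N$ grows, whatever the placement and the average-preserving power control.
2. **A symmetric relayed frame (Lemma 2).** A signal goes from the nodes to a few relays and back. Each node applies the same noisy gain when sending and when receiving. This makes the mean weights exactly symmetric and bounds the variance for all channel gains.
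3. **Near-optimal weights (Theorem 4, the main result).** The resulting Laplacian dominates a constant multiple of every feasible Laplacian, in the semidefinite order. The placement is arbitrary, and may be clustered or multi-hop.
4. **Convergence uniform in $N$ (Theorem 5).** We give an error bound in which the network enters only through its algebraic connectivity.

The improvement concerns the dependence on the network. The exponent of the number of iterations is that of [1]. Our constants are far from optimized, and we report no simulations.

### B. Related work

Non-coherent aggregation has been studied for average consensus [3], under external interference [4], and for general energy encodings [5]. The closest work is by Deng, Chen and Larsson [2]. They observe that path-gain weights can mix slowly, and optimize transmit powers and receive scalings using the average gains. Theorem 3 and Remark 1 limit what such scalings can achieve.

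Fastest-mixing weights were introduced in [6], and their distributed optimization is studied in [7]. Broadcast gossip [8] needs no weight design but does not preserve the average. Collecting a neighborhood's average over the air and broadcasting it back is the idea of neighborhood gossip [9]; star subnetworks are also used in [10]. Both rely on channel knowledge. Hierarchical averaging [11] is nearly optimal in time for uniformly placed nodes, using geographic clusters. We know of no earlier scheme that competes with the best weights on every placement without link knowledge.

Several of our tools are borrowed. The energy encoding is from [1]. Raising transmission probabilities until contention is sensed is standard in distributed wireless algorithms, e.g., [12]. Assumption 1 is a form of the metricity condition of [13]. Theorem 3 uses the conformal centering method of Hersch, in the form applied to graphs by Spielman and Teng [14]. Theorem 4 uses comparison of Dirichlet forms along paths [16]. Theorem 5 follows the penalty interpretation of DGD in [1], [17].

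### C. Notation and Organization of the paper

A *weight matrix* $\omega$ is symmetric and non-negative, with $\sum_{j\ne i}\omega_{ij}\le1$ for all $i$. Its diagonal plays no role. Its Laplacian $\boldsymbol L_\omega$ is defined by

$$\mathcal E_\omega(\mathbf v)\triangleq\mathbf v^\top\boldsymbol L_\omega\mathbf v=\tfrac12\sum_{i,j}\omega_{ij}(v_i-v_j)^2.$$

The algebraic connectivity $\rho_2(\omega)$ is the second smallest eigenvalue of $\boldsymbol L_\omega$.

Sec. II presents the model and the scheme, Sec. III the results on weights, and Sec. IV the convergence analysis. Sec. V gives examples and Sec. VI concludes. Longer proofs are in the Appendices.

## II. System Model and Relayed NCOTA-DGD

### A. Channel model

Nodes are synchronized and half-duplex. In a resource unit, node $j$ either listens or transmits energy $Ee_j$; we call $e_j$ its *level*. The channel from $j$ to $i$ is $\mathcal{CN}(0,\Lambda_{ij})$, independent across links and units, with $\Lambda_{ij}=\Lambda_{ji}>0$. The receiver noise is $\mathcal{CN}(0,N_0)$. Define the average signal-to-noise ratios (SNRs)

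$$s_{ij}=E\Lambda_{ij}/N_0,\qquad s_{ii}=\infty.$$

A listening node $i$ observes $Y_i=|y_i|^2/N_0$, where $y_i$ is its received sample. Given the past and the levels,

$$Y_i\ \text{ is exponential with mean }\ 1+\sum_{j\neq i}s_{ij}e_j.\tag{1}$$

**Assumption 1.** For some $K\ge1$ and all $i,j,l$, we have $s_{ij}\ge K^{-1}\min\{s_{il},s_{lj}\}$.

If $\Lambda_{ij}\propto\|\mathbf x_i-\mathbf x_j\|^{-\alpha}$, the triangle inequality gives $K=2^\alpha$, for all positions $\mathbf x_i$ in any dimension. Shadowing factors in $[1,S]$ multiply $K$ by at most $S$. The nodes know $K$, $N_0$ and an upper bound $\bar N\ge N$. They know no positions, neighbor identities or gains.

As in [1], states lie in a compact convex set $\mathcal W$ with non-empty interior, contained in the convex hull of a codebook $\{\mathbf z_1,\dots,\mathbf z_M\}$ of diameter $\Delta$. Node $i$ writes $\mathbf w_i=\sum_mp_{im}\mathbf z_m$, where $(p_{im})_m$ is a probability vector.

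### B. Feasible weights

We compare against two classes of weight matrices:

$$\Omega_{\mathrm F}=\{\omega:\ \omega_{ij}=0\text{ whenever }s_{ij}<1\},\qquad \Omega_{\mathrm B}=\{\omega:\ \omega_{ij}\le s_{ij}\text{ for all }i\neq j\}.$$

The class $\Omega_{\mathrm F}$ corresponds to *fixed* power. It is the feasible set of the fastest-mixing problem on the graph of links with SNR at least one, with interference ignored.

The larger class $\Omega_{\mathrm B}$ allows occasional *boosts* under the average constraint $\mathbb E[e_j]\le1$. If a link is used only when $s_{ij}e_j\ge1$, Markov's inequality bounds its mean weight by $s_{ij}$. This class also contains the NCOTA-DGD weights $\Lambda_{ij}/(\Lambda^*+N_0/E)$, where $\Lambda^*=\max_i\sum_{j\ne i}\Lambda_{ij}$. This is the normalization at which the variance bound of [1, Lemma 2] is of order $\Delta^2$.

More generally, $\Omega_{\mathrm B}$ captures all one-hop schemes of a given length whose output stays in $\mathcal W$.

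**Lemma 1.** Consider a scheme on $Q$ units that may use all the $\Lambda_{ij}$ and shared randomness independent of the states. Node $j$'s signal depends on $\mathbf w_j$ and this randomness, and its levels have expected sum at most $Q$. From its state, the randomness and its received samples, node $i$ computes $\mathbf w_i^+\in\mathcal W$. Suppose that

$$\mathbb E[\mathbf w_i^+]=\mathbf w_i+\sum_j\omega_{ij}(\mathbf w_j-\mathbf w_i)$$

for all states, where $\omega$ is a weight matrix. Then $\omega/(2Q)\in\Omega_{\mathrm B}$.

*Proof.* Move $\mathbf w_j$ between the two ends of a diameter of $\mathcal W$. Since $\mathbf w_i^+\in\mathcal W$, the weight $\omega_{ij}$ is at most the total variation distance between the two laws of $\mathbf w_i^+$.

For $1\le v\le v'$, the density of $\mathcal{CN}(0,v')$ is at least $v/v'$ times that of $\mathcal{CN}(0,v)$. Their distance is therefore at most $v'-v$. Given the randomness, a unit in which node $j$ uses levels $e_j$ and $e'_j$ in the two cases contributes at most $s_{ij}(e_j+e_j')$. Summing and averaging gives $\omega_{ij}\le2Qs_{ij}$. ∎

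### C. The relayed frame

Node $j$ holds a probability $u_j\in(0,1/2]$ and a relay level $t_j$. In **mode F**, $t_j=1$. In **mode B**, $t_j=1/u_j$.

At the start of each frame, node $j$ independently becomes a *relay* ($\chi_j=1$) with probability $u_j$. The other nodes are *members*. The frame has four stages and $2M+7$ units.

1. **Relay pilots (3 units).** Each relay $j$ sends level $t_j$. Member $i$ sets $c_i=1/(1+\text{sum of its three observations})$.

2. **Member pilots (3 units).** Each member $i$ sends level $c_i$. Relay $j$ sets $b_j=1/(1+\text{sum of its three observations})$.

3. **Collection ($M$ units).** Member $i$ sends level $Mc_ip_{im}$ in unit $m$. Relay $j$ forms
$$\xi_{jm}=b_j\big(Y_{jm}/M+p_{jm}/t_j\big).$$

4. **Return ($M+1$ units).** Relay $j$ sends level $Mt_j\xi_{jm}$ in unit $m\ge1$, and level $t_jb_j$ in unit $0$. Member $i$ and relay $j$ set, respectively,
$$r_{im}=c_i(Y_{im}-Y_{i0})/M,\qquad r_{jm}=\xi_{jm}-b_j/M.$$

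Every node then computes $\tilde{\mathbf d}_i=\sum_{m=1}^Mr_{im}(\mathbf z_m-\mathbf w_i)$. Unit $0$ cancels the mean of the thermal noise from both hops.

To describe the weights, define for each relay $j$

$$A_{ij}=c_is_{ij}\ \text{ for members }i,\qquad A_{jj}=1/t_j,\qquad A_{ij}=0\ \text{ for relays }i\ne j.$$

**Lemma 2 (Symmetric energy superposition).** For all symmetric gains, all $u_j\in(0,1/2]$ and all states,

$$\mathbb E[\tilde{\mathbf d}_i]=\sum_l\omega_{il}(\mathbf w_l-\mathbf w_i),\qquad \omega_{il}=\mathbb E\Big[\sum_{j:\chi_j=1}t_jb_jA_{ij}A_{lj}\Big]=\omega_{li}.\tag{2}$$

Moreover, $\sum_l\omega_{il}\le1/2$ and $\mathbb E\|\tilde{\mathbf d}_i\|^2\le6\Delta^2$. Each node spends mean energy at most $E$ per unit of the frame. In mode F this also holds conditionally on the roles.

*Proof.* By (1), given the roles and stages 1–2,

$$\mathbb E[\xi_{jm}-b_j/M]=b_j\sum_lA_{lj}p_{lm}.$$

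Given the roles and stages 1–3, for members and relays alike,

$$\mathbb E[r_{im}]=\sum_{j:\chi_j=1}t_jA_{ij}(\xi_{jm}-b_j/M).$$

Combining these with $\sum_mp_{lm}(\mathbf z_m-\mathbf w_i)=\mathbf w_l-\mathbf w_i$ gives (2). The bounds are proved in Appendix A. ∎

The gains $c_i$ and $b_j$ are very noisy, but this causes no bias: the sum inside (2) is symmetric for every realization. Likewise, a poor choice of the $u_j$ affects only the speed of mixing.

### D. Calibration of the relay probabilities

Fix a failure probability $\delta\in(0,1)$, and let

$$\epsilon=\frac1{80K},\qquad n_0=\Big\lceil\log_2\frac{\bar N}\epsilon\Big\rceil,\qquad n_1=\Big\lceil\frac2{\epsilon^2}\ln\frac{2\bar Nn_0}\delta\Big\rceil.$$

Calibration is run once. It has $n_0$ rounds of $n_1$ units each, indexed by $u=2^{-n_0},2^{-n_0+1},\dots,1/2$. In every unit, nodes transmit independently as follows.

- **Mode F:** node $j$ sends level $1$, with probability $u$ if it has not yet stopped, and with probability $u_j$ if it has.
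- **Mode B:** every node, stopped or not, sends level $1/u$ with probability $u$.

A node scores $1$ in a unit where it transmits, and $1-2e^{-Y}$ in a unit where it observes $Y$. Node $j$ *stops* at the end of the first round in which its average score exceeds $2\epsilon$, and sets $u_j=u$. If it never stops, it sets $u_j=1/2$.

The procedure uses $\mathcal O(K^2\log^2(K\bar N/\delta))$ units, at mean level at most one.

### E. Local optimization state update

In frame $k$, node $i$ computes a stochastic gradient $\mathbf g_i$ and updates

$$\mathbf w_i\gets\Pi[\mathbf w_i+\gamma_k\tilde{\mathbf d}_i-\eta_k\mathbf g_i],\tag{3}$$

where $\Pi$ is the projection onto $\mathcal W$. This is the update of [1] with the new estimate $\tilde{\mathbf d}_i$.

## III. Quality of the Mixing Weights

### A. Path gains with power control

**Theorem 3.** Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^2$ be distinct, with $N\ge3$. Suppose that

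$$\omega_{ij}=\kappa_i\kappa_j\|\mathbf x_i-\mathbf x_j\|^{-\alpha},\qquad\kappa_i\ge0,$$

is a weight matrix.

- If $\alpha=2$, then $\rho_2(\omega)\le C/\ln N$ for an absolute constant $C$.
- If $\alpha>2$, then $\rho_2(\omega)\le C_{\alpha,\alpha'}N^{1-\alpha'/2}$ for every $\alpha'\in(2,4)$ with $\alpha'\le\alpha$.

*Proof.* See Appendix B. ∎

Constant $\kappa_i$ give the weights of NCOTA-DGD. The theorem imposes no power constraint, so more power cannot remove the obstruction.

**Remark 1.** Positive transmit levels $e_j$ and receive scalings $\sigma_i$, as in [2], give weights $\omega_{ij}=\sigma_ie_j\Lambda_{ij}$. These are reversible with respect to $\pi_i=e_i/\sigma_i$. They preserve the average exactly when $\pi$ is constant, which is the case of Theorem 3.

The design of [2] also permits non-constant $\pi$, and rescales the local gradients by $1/\pi_i$. Apply Theorem 3 to $\pi_i\omega_{ij}/\pi_{\max}$ and compare Rayleigh quotients. The spectral gap of that design is then at most $\pi_{\max}/\pi_{\min}$ times the bound above. It can stay bounded away from zero only if this imbalance diverges.

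### B. Main result

**Theorem 4.** Under Assumption 1, with probability at least $1-\delta$ over the calibration, the weights (2) satisfy

$$\text{mode F:}\qquad \boldsymbol L_\omega\succeq\frac1{C_{\mathrm F}K^3}\,\boldsymbol L_{\omega'}\quad\text{for all }\omega'\in\Omega_{\mathrm F},$$

$$\text{mode B:}\qquad \boldsymbol L_\omega\succeq\frac1{C_{\mathrm B}K^5}\,\boldsymbol L_{\omega'}\quad\text{for all }\omega'\in\Omega_{\mathrm B}.$$

The constants are absolute; one may take $C_{\mathrm F}=40960$ and $C_{\mathrm B}=1.4\times10^8$.

*Proof.* See Appendix C. ∎

Let $\rho^*_{\mathrm F}$ and $\rho^*_{\mathrm B}$ be the largest algebraic connectivities in the two classes. Theorem 4 gives $\rho_2(\omega)\ge\rho^*_{\mathrm F}/(C_{\mathrm F}K^3)$ in mode F, and similarly in mode B. Since the comparison is in the semidefinite order, it also covers weights tuned to a particular spatial distribution of the data.

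The reason is geometric. A designer can place a large weight on one strong link, which our nodes cannot identify. By Assumption 1, however, the two ends of that link see the rest of the network alike. When relays are sparse enough, they often share a relay, and this provides a comparable connection.

Theorem 4 compares weights for (DGD). It makes no claim against protocols that route over many hops or combine signals coherently.

## IV. Convergence Analysis

### A. Assumptions and Definitions

We use the optimization assumptions of [1].

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$. The point $\mathbf w^*$ lies in $\mathcal W$, at distance $\zeta>0$ from its boundary. Given the past, the $\mathbf g_i$ are unbiased for $\nabla f_i(\mathbf w_i)$, are independent of the frame, and have variance at most $\Sigma$.

Define

$$\nabla^*=\max_i\|\nabla f_i(\mathbf w^*)\|,\qquad C_f=\nabla^*\Big(1+\frac L\mu+\frac{\nabla^*}{4\mu\zeta}\Big).$$

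### B. Main convergence result

By Lemma 2, the analysis of [1] applies to (3). Its condition C2, however, contains a factor $\sqrt N$. With $\eta_0/(\gamma_0\rho_2)$ fixed, the guarantee of [1, Theorem 4] therefore starts only after order $N^2$ iterations. The following bound has no such condition.

**Theorem 5.** Fix the $u_j$ and let $\rho=\rho_2(\omega)$. For $U>0$, use the stepsizes

$$\eta_k=\frac1{\mu k+L+U},\qquad\gamma_k=U\eta_k,\qquad k=0,1,\dots$$

Under Assumption 2, after any $n\ge1$ frames,

$$\frac1N\sum_i\mathbb E\|\mathbf w_i-\mathbf w^*\|^2\le\frac{2(L+U)^2\Delta^2}{\mu^2n^2}+\frac{12U^2\Delta^2+2\Sigma}{\mu^2n}+\frac{2C_f^2}{U^2\rho^2}.\tag{4}$$

*Proof.* See Appendix D. ∎

The choice $U=n^{1/4}$ needs no knowledge of the network and gives error $\mathcal O(\rho^{-2}n^{-1/2})$. If a lower bound $\rho_0\le\rho$ is known, then $U=n^{1/4}\rho_0^{-1/2}$ gives $\mathcal O(\rho_0^{-1}n^{-1/2})$. By Theorem 4, $\rho$ may be replaced by the optimal value $\rho^*_{\mathrm F}$ or $\rho^*_{\mathrm B}$, at the cost of a factor depending only on $K$.

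## V. Examples

**Dense networks.** Let $s_{\min}=\min_{i\neq j}s_{ij}$. The uniform weights $\omega'_{ij}=1/N$ have $\rho_2=1$. They belong to $\Omega_{\mathrm F}$ if $s_{\min}\ge1$, and to $\Omega_{\mathrm B}$ if $s_{\min}\ge1/N$.

In these cases the error is $\mathcal O(1/\sqrt n)$, with a constant independent of $N$ and of the placement. In a region of fixed size, mode B achieves this even when the mean power per node decreases as $1/N$. By Theorem 3, path-gain weights have vanishing connectivity on every such sequence of planar networks with $\alpha\ge2$.

**The deployment of [1].** There, nodes are uniform in a disc of radius 2 km, and the average gains are within a factor $4$ of the free-space law. Hence $K\le16$. The stated radio parameters give an SNR of about 12 dB at 4 km, so $s_{\min}\ge1$. With these average gains and the fading model (1), mode F has connectivity bounded below independently of $N$.

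For the path gains, the two coordinate test vectors show that the Laplacian of $\Lambda$ has second eigenvalue $\mathcal O(N)$. The closest pair is at distance $\mathcal O(1/N)$, so $\Lambda^*$ is at least of order $N^2$. Both statements hold in probability. Thus $\rho_2(\Lambda/\Lambda^*)=\mathcal O(1/N)$, and the gain is of order $N$.

**A bottleneck.** Let $s_{ij}=\|\mathbf x_i-\mathbf x_j\|^{-\alpha}$. On a line, put tight groups of $h=(N-2)/2$ nodes near $0$ and $2.7$, and single nodes at $0.9$ and $1.8$.

On the graph of links with $s_{ij}\ge1$, Metropolis weights give the central link weight $\mathcal O(1/N)$. Their connectivity is therefore $\mathcal O(1/N^2)$. A designer can give that link weight $1/2$, and join each central node to its group with weights $1/(2h)$. This has connectivity of order $1/N$. By Theorem 4, mode F attains at least that order without identifying the central link.

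## VI. Conclusions

A frame length independent of $N$ does not suffice for scalable mixing, because path gains connect a planar network less and less well as it grows. Random relays with shared gain controls remove this loss and keep the disagreement estimate exactly unbiased. On every placement, they match the best feasible weights up to a constant. Practical constants, fading laws beyond (1), and continuous recalibration under mobility remain open.

## Appendix A: Bounds in Lemma 2

The pilots received by member $i$ and relay $j$ have means $1+I_i$ and $1+J_j$, where

$$I_i=\sum_{j:\chi_j=1}t_js_{ij},\qquad J_j=\sum_{i:\chi_i=0}s_{ij}c_i.$$

A sum of three independent exponentials of mean $1+I$ equals $(1+I)X$, with $\mathbb EX=3$ and $\mathbb EX^{-1}=\mathbb EX^{-2}=1/2$. Hence $c=1/(1+(1+I)X)$ satisfies $c\le1$ and

$$\mathbb E[c(1+I)]\le\tfrac12,\qquad\mathbb E[c^2(1+I)^2]\le\tfrac12,\qquad\mathbb E[1/c]\le4(1+I).\tag{5}$$

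This applies to $(c_i,I_i)$ given the roles, and to $(b_j,J_j)$ given the roles and stage 1.

*Row sums.* Since $\sum_lA_{lj}=J_j+1/t_j\le1+J_j$, (2) and (5) give

$$\sum_l\omega_{il}\le\tfrac12\,\mathbb E\sum_{j:\chi_j=1}t_jA_{ij}.$$

The inner sum equals $1$ if $i$ is a relay. It equals $c_iI_i$ if $i$ is a member, and then has conditional mean at most $1/2$.

*Second moment.* We have $\|\tilde{\mathbf d}_i\|\le\Delta\sum_m|r_{im}|$. Let $\|\cdot\|_{(q)}$ denote the $L^2$ norm conditional on the roles and the first $q$ stages. Put $\xi_j=\sum_m\xi_{jm}$. The $L^2$ norm of an exponential variable is $\sqrt2$ times its mean. Minkowski's inequality and then (5) give

$$\|\xi_j+b_j\|_{(2)}\le(2+\sqrt2)\,b_j(1+J_j),\qquad\|\xi_j+b_j\|_{(1)}\le1+\sqrt2.$$

For a relay, $\sum_m|r_{jm}|\le\xi_j+b_j$. For a member,

$$\Big\|\sum_m|r_{im}|\Big\|_{(3)}\le\sqrt2\,c_i\Big(2+\sum_{j:\chi_j=1}s_{ij}t_j(\xi_j+b_j)\Big).$$

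The right side has $\|\cdot\|_{(1)}$ norm at most $\sqrt2(1+\sqrt2)c_i(1+I_i)$. By (5), its $\|\cdot\|_{(0)}$ norm is at most $1+\sqrt2$. In both cases the claim follows from $(1+\sqrt2)^2<6$.

*Energy.* A member's levels sum to $(M+3)c_i\le M+3$. A relay's levels sum to $t_j(3+M\xi_j+b_j)$. Given the roles, (5) yields $\mathbb E\xi_j=\mathbb E[b_j(1+J_j+1/t_j)]\le1$, so this sum has mean at most $t_j(M+4)$. Since $u_jt_j\le1$, the unconditional mean is at most $2M+7$. In mode F, each role spends at most $M+4$ on average. ∎

## Appendix B: Proof of Theorem 3

Map the plane to the unit sphere by inverse stereographic projection. We use the following centering lemma [15]: *for any $N\ge3$ distinct points on the unit sphere, some Möbius transformation of the sphere maps them to points whose sum is zero.*

Both maps multiply the distance between two points $\mathbf x,\mathbf y$ by a factor $h(\mathbf x)h(\mathbf y)$, with $h>0$. Absorbing these factors into the $\kappa_i$, we may assume that

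$$\omega_{ij}=\kappa_i\kappa_j\ell_{ij}^{-\alpha},\qquad\ell_{ij}=\|\mathbf x_i-\mathbf x_j\|,$$

where the $\mathbf x_i$ are unit vectors in $\mathbb R^3$ with sum zero. The three coordinate test vectors give

$$2N\rho_2(\omega)\le\sum_{i\ne j}\kappa_i\kappa_j\ell_{ij}^{2-\alpha}.\tag{6}$$

Let $\Phi(r)$ be the sum of $\kappa_i\kappa_j$ over ordered pairs $i\ne j$ with $\ell_{ij}\le r$. A cap of Euclidean radius $r$ has normalized area $\min\{r^2/4,1\}$.

**Case $\alpha=2$.** Let $\kappa_1$ be the largest coefficient and $S=\sum_{i\ge2}\kappa_i$. The first row sum gives $\kappa_1S\le4$. Hence $\sum_{i\ge2}\kappa_i^2\le4$, and the right side of (6) is at most $8+S^2$.

For $r\le2$ and $\mathbf x$ uniform on the sphere, consider $\sum_{i\ge2}\kappa_i\mathbb 1[\|\mathbf x-\mathbf x_i\|\le r/2]$. Its mean is $Sr^2/16$, and its second moment is at most $(\Phi(r)+4)r^2/16$. Therefore $\Phi(r)\ge S^2r^2/16-4$, which is at least $S^2r^2/32$ when $r\ge12/S$. If $S>6$, then

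$$N\ge\sum_{i\ne j}\kappa_i\kappa_j\ell_{ij}^{-2}\ge\int_{12/S}^2\frac{2\Phi(r)}{r^3}\,dr\ge\frac{S^2}{16}\ln\frac S6.$$

Thus either $S\le6N^{1/4}$ or $S^2\le64N/\ln N$. Both cases give the claim through (6).

**Case $\alpha>2$.** Below, $C$ denotes constants depending only on $\alpha,\alpha'$. Take a cap of radius $2r$ containing $q\ge2$ points, with coefficients $\kappa_{(1)}\ge\dots\ge\kappa_{(q)}$.

Let $\ell$ be the minimum distance among the first $m\ge2$ of these points. The open caps of radius $\ell/2$ around them are disjoint and lie in a cap of radius $4r$. Hence $\ell\le8r/\sqrt m$. Since each weight is at most one,

$$\kappa_{(m)}^2\le\ell^\alpha\le(8r)^\alpha m^{-\alpha'/2}.$$

The row sum constraint also gives $\kappa_{(1)}\sum_{m\ge2}\kappa_{(m)}\le(4r)^\alpha$. Consequently, the sum of $\kappa_i\kappa_j$ over distinct pairs in the cap is at most $Cr^\alpha q^{2-\alpha'/2}$. This is also true for $q\le1$.

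Now choose the center of the cap uniformly, with $r\le2$. A pair with $\ell_{ij}\le r$ lies in the cap with probability at least $r^2/4$, and $\mathbb Eq\le Nr^2$. Since $0<2-\alpha'/2<1$, Jensen's inequality gives

$$\Phi(r)\le Cr^{\alpha-2}(Nr^2)^{2-\alpha'/2}.$$

The pairs with $r/2<\ell_{ij}\le r$ thus contribute at most $C(Nr^2)^{2-\alpha'/2}$ to (6). Summing over $r=2,1,1/2,\dots$ completes the proof. ∎

## Appendix C: Proof of Theorem 4

We analyze the calibration in C.I and bound the weights in C.II. The two modes are treated in C.III and C.IV. We will use the identity

$$\tfrac12\sum_{i,l}a_ia_l(v_i-v_l)^2=\Big(\sum_la_l\Big)\sum_ia_i(v_i-\bar v)^2,\qquad\bar v=\frac{\sum_ia_iv_i}{\sum_ia_i}.\tag{7}$$

### C.I: Calibration

Define $D_j(x)=\sum_{l=1}^N\min\{x,s_{jl}\}$. This function is continuous, concave and strictly increasing, with $D_j(0)=0$. For a transmitting node $j$ we set $I_j=\infty$ and $I_j/(2+I_j)=1$.

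**Lemma 6.** With probability at least $1-\delta$, the following hold for all $i$.

- Mode F: $\sum_{j:s_{ij}\ge1}u_j\le1/4$, and $\mathbb E[I_i/(2+I_i)]\ge\epsilon$ in stage 1 of a frame.
- Mode B: $\epsilon\le D_i(u_i)\le1/(4K)$.

*Proof.* Consider a round in which node $l$ sends level $t$ with probability $q_l$. In one unit, let $\chi_l$ indicate transmission, and let $I_j=\sum_{l:\chi_l=1}ts_{jl}$. By (1), node $j$ has mean score $\beta_j=\mathbb E[I_j/(2+I_j)]$.

Put $X=\sum_l\chi_l\min\{1,ts_{jl}\}$ and $V_j=\mathbb EX$. Then

$$\frac X{2+X}\le\frac{I_j}{2+I_j}\le X,\qquad\mathbb EX^2\le V_j+V_j^2.$$

The Cauchy–Schwarz inequality gives $\mathbb E[X/(2+X)]\ge V_j^2/\mathbb E[X(2+X)]$. Hence

$$\frac{V_j}{3+V_j}\le\beta_j\le V_j.$$

Apply Hoeffding's inequality conditionally on the earlier rounds, and take a union bound. With probability at least $1-\delta$, every average score is within $\epsilon$ of its conditional mean. On this event, for a node that has not stopped earlier:

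- if it stops, then $V_j\ge\beta_j>\epsilon$;
- if it does not stop, then $\beta_j\le3\epsilon$, and so $V_j\le10\epsilon$.

No node stops in the first round, where $V_j\le N2^{-n_0}\le\epsilon$. Every node stops by the last round, since an unstopped node there has $V_j\ge1/2$.

In mode B, $V_j=D_j(u)$. Thus $\epsilon\le D_j(u_j)\le2D_j(u_j/2)\le20\epsilon=1/(4K)$.

In mode F, $q_l=\min\{u,u_l\}\le u_l$. Since $\beta_i$ is increasing in each $q_l$, its value at the final probabilities is at least $\epsilon$.

For the remaining claim, let $j^*$ maximize $u_j$ over $\{j:s_{ij}\ge1\}$. Every $j$ in this set has $s_{j^*j}\ge1/K$. In round $u=u_{j^*}/2$, it also has $q_j\ge u_j/2$. Node $j^*$ did not stop in that round, so

$$\frac1{2K}\sum_{j:s_{ij}\ge1}u_j\le V_{j^*}\le10\epsilon=\frac1{8K}.\qquad∎$$

From now on we fix probabilities $u_j$ satisfying Lemma 6.

### C.II: A lower bound on the weights

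For each relay $j$, define

$$a_{ij}=\frac{s_{ij}}{1+I_i}\ \text{ for members }i,\qquad a_{jj}=\frac1{t_j},\qquad a_{ij}=0\ \text{ for relays }i\neq j,$$

and $\bar J_j=\sum_{i\ne j}a_{ij}$. These quantities depend only on the roles $\chi$. By (5), whenever $a_{ij}>0$,

$$\mathbb E[1/A_{ij}\mid\chi]\le4/a_{ij},\qquad\mathbb E[1/b_j\mid\chi]\le4(1+\mathbb E[J_j\mid\chi])\le4(1+\bar J_j).$$

The function $1/(xyz)$ is convex on the positive orthant. Jensen's inequality applied to (2) therefore gives

$$\omega_{il}\ge\frac1{64}\,\mathbb E\sum_{j:\chi_j=1}\frac{t_ja_{ij}a_{lj}}{1+\bar J_j}.\tag{8}$$

### C.III: Mode F

Fix $\mathbf v\in\mathbb R^N$. Here $t_j=1$ and $1+\bar J_j=\sum_ia_{ij}$. Let $\bar v_j$ be the average of $\mathbf v$ with weights $(a_{ij})_i$, and set

$$H_i=\sum_{j:\chi_j=1}a_{ij}(v_i-\bar v_j)^2.$$

By (7) and (8),

$$\mathcal E_\omega(\mathbf v)\ge\frac1{64}\sum_i\mathbb EH_i.\tag{9}$$

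Define the overlap $O_{il}=\sum_{j:\chi_j=1}\min\{a_{ij},a_{lj}\}$. Splitting $v_i-v_l$ at each $\bar v_j$ gives

$$O_{il}(v_i-v_l)^2\le2(H_i+H_l).\tag{10}$$

We claim that

$$\mathbb EO_{il}\ge\frac\epsilon{4K^2}\qquad\text{whenever }i\ne l\text{ and }s_{il}\ge1.\tag{11}$$

Let $\mathcal N=\{j:s_{ij}\ge1\text{ or }s_{lj}\ge1\}$, which contains $i$ and $l$. By Lemma 6, $\nu\triangleq\sum_{j\in\mathcal N}u_j\le1/2$. Assumption 1 gives

- $s_{ij},s_{lj}\ge1/K$ for $j\in\mathcal N$;
- $s_{ij}/K\le s_{lj}\le Ks_{ij}$ for $j\notin\mathcal N$.

Put $X=\sum_{j\notin\mathcal N}\chi_js_{ij}$ and $\phi=\mathbb E[X/(1+X)]$. The variable $X$ is independent of the roles in $\mathcal N$. Consider the following disjoint events.

*There is no relay in $\mathcal N$.* This has probability at least $1/2$. Then $I_i=X$ and $I_l\le KX$, so

$$O_{il}\ge\frac X{K^2(1+X)}.$$

*A given $j$ is the only relay in $\mathcal N$.* This has probability at least $u_j/2$. Then $a_{ij}$ and $a_{lj}$, and hence $O_{il}$, are at least

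$$\frac{1/K}{1+1/K+KX}\ge\frac1{2K^2(1+X)}.$$

This includes $j\in\{i,l\}$, because $a_{jj}=1$.

Adding these contributions,

$$\mathbb EO_{il}\ge\frac{2\phi+\nu(1-\phi)}{4K^2}\ge\frac{\phi+\nu}{4K^2}.$$

Finally, $I_i/(2+I_i)\le X/(1+X)+\mathbb 1[\mathcal N\text{ contains a relay}]$. Lemma 6 thus gives $\phi+\nu\ge\epsilon$, which proves (11).

For $\omega'\in\Omega_{\mathrm F}$, multiply (10) by $\omega'_{il}/2$, take expectations, and sum over $i\ne l$. The row sums of $\omega'$ are at most one, so (9) and (11) yield

$$\frac\epsilon{4K^2}\,\mathcal E_{\omega'}(\mathbf v)\le2\sum_i\mathbb EH_i\le128\,\mathcal E_\omega(\mathbf v).$$

This is the claim, with $C_{\mathrm F}=512\cdot80$. ∎

### C.IV: Mode B

Let $P_{ij}=\min\{u_j,s_{ij}\}$, so that $\sum_iP_{ij}=D_j(u_j)\in[\epsilon,1/(4K)]$. Applying Assumption 1 term by term gives

$$x\le s_{ij}\quad\Longrightarrow\quad D_i(x)\le KD_j(x).\tag{12}$$

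**Step 1: no node is overloaded by relays.** Fix $i$, and let $x=\max_jP_{ij}$ be attained at $j^*$. Then $x\le s_{ij^*}$ and $x\le u_{j^*}$, so

$$\sum_jP_{ij}\le D_i(x)\le KD_{j^*}(u_{j^*})\le\tfrac14.\tag{13}$$

**Step 2: two-hop weights.** Condition on $\chi_j=1$. Call a node $i\ne j$ *clear* if

$$\sum_{j'\ne j}\chi_{j'}\min\{1,t_{j'}s_{ij'}\}<1,$$

and regard $j$ itself as clear. By (13) and Markov's inequality, any two given nodes are both clear with probability at least $1/2$.

A clear node $i\ne j$ is a member, since $s_{ii}=\infty$. It also satisfies $I_i\le1+s_{ij}/u_j$, and hence $a_{ij}\ge P_{ij}/3$. For the relay itself, $a_{jj}=P_{jj}$. Moreover, $a_{ij}\le P_{ij}$ always holds, so $\bar J_j\le1/4$. Since $u_jt_j=1$, (8) gives

$$\omega_{il}\ge\frac1{1440}\sum_jP_{ij}P_{lj}.$$

Fix $\mathbf v$. Now let $\bar v_j$ be its average with weights $(P_{ij})_i$, and set

$$H_i=\sum_jP_{ij}(v_i-\bar v_j)^2,\qquad H=\sum_iH_i.$$

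By (7),

$$\mathcal E_\omega(\mathbf v)\ge\epsilon H/1440.\tag{14}$$

**Step 3: routing weights.** Let $\tau=\epsilon/K$. Define $\theta_i$ by $D_i(\theta_i)=\tau$, and put $\psi_{ij}=\min\{\theta_i,s_{ij}\}$. Then

$$\sum_j\psi_{ij}=\tau,\qquad\sum_i\psi_{ij}\le K\tau,\qquad\psi_{ij}\le\min\{P_{ij},P_{ji}\}.\tag{15}$$

The first statement is the definition. The second is the argument of Step 1 with $\theta$ in place of $u$. For the third, $\theta_i\le u_i$ because $\tau\le D_i(u_i)$. Also, (12) gives $D_j(\psi_{ij})\le KD_i(\psi_{ij})\le\epsilon\le D_j(u_j)$, so $\psi_{ij}\le u_j$.

**Step 4: each value is close to its own local average.** Let $B=\sum_i(v_i-\bar v_i)^2$. Write

$$v_i-\bar v_i=(v_i-\bar v_j)+(\bar v_j-v_l)+(v_l-\bar v_i).$$

Squaring and summing with weights $\psi_{ij}\psi_{il}$ gives

$$\tau^2B\le3\sum_{i,j,l}\psi_{ij}\psi_{il}\big[(v_i-\bar v_j)^2+(v_l-\bar v_j)^2+(v_l-\bar v_i)^2\big].$$

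By (15), the first and third terms each sum to at most $\tau H$. For the middle term, (15) and Assumption 1 give

$$\min\{\psi_{ij},\psi_{il}\}\le\min\{u_j,Ks_{lj}\}\le KP_{lj}.$$

Therefore

$$\sum_i\psi_{ij}\psi_{il}\le KP_{lj}\sum_i(\psi_{ij}+\psi_{il})\le2K^2\tau P_{lj},$$

and the middle term sums to at most $2K^2\tau H$. We conclude that

$$B\le12K^2H/\tau.\tag{16}$$

**Step 5: comparison.** Take $\omega'\in\Omega_{\mathrm B}$. We split the sum $2\mathcal E_{\omega'}(\mathbf v)=\sum_{i\ne j}\omega'_{ij}(v_i-v_j)^2$ into two classes of ordered pairs.

*Weak links, $s_{ij}\le u_j$.* Here $\omega'_{ij}\le s_{ij}=P_{ij}$. Since

$$(v_i-v_j)^2\le2(v_i-\bar v_j)^2+2(v_j-\bar v_j)^2,$$

these pairs contribute at most $2H+2B$.

*Strong links, $s_{ij}>u_j$.* For every $l$, each of $u_l$, $s_{ij}$ and $s_{jl}$ is at least $\psi_{jl}$. Assumption 1 then gives $P_{il}\ge\psi_{jl}/K$, while $P_{jl}\ge\psi_{jl}$ by (15). Hence

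$$\tau(v_i-v_j)^2\le2\sum_l\psi_{jl}\big[(v_i-\bar v_l)^2+(v_j-\bar v_l)^2\big]\le2KH_i+2H_j.$$

The row and column sums of $\omega'$ are at most one, so these pairs contribute at most $4KH/\tau$.

Combining both classes with (16) gives $2\mathcal E_{\omega'}(\mathbf v)\le30K^2H/\tau$. By (14),

$$\mathcal E_{\omega'}(\mathbf v)\le21600\,K^3\epsilon^{-2}\,\mathcal E_\omega(\mathbf v)\le1.4\times10^8K^5\,\mathcal E_\omega(\mathbf v).\qquad∎$$

## Appendix D: Proof of Theorem 5

Stack the states into $\mathbf W$, and define

$$G(\mathbf W)=\sum_if_i(\mathbf w_i)+\frac U2\mathbf W^\top(\boldsymbol L_\omega\otimes\mathbf I_d)\mathbf W.$$

By Lemma 2, $\|\boldsymbol L_\omega\|\le1$. Thus $G$ is $\mu$-strongly convex and $(L+U)$-smooth. Let $\hat{\mathbf W}=(\hat{\mathbf w}_i)$ minimize $G$ over $\mathcal W^N$.

**Distance to $\hat{\mathbf W}$.** The update (3) is projected stochastic gradient descent on $G$. Its noise variance is at most $NV$, where $V=6U^2\Delta^2+\Sigma$. Since $\eta_k\le1/(L+U)$, the exact gradient step is a $(1-\mu\eta_k)$-contraction. The projection is non-expansive, and $\hat{\mathbf W}$ is a fixed point of the projected exact step. Hence $\varepsilon_k=\mathbb E\|\mathbf W_k-\hat{\mathbf W}\|^2/N$ satisfies

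$$\varepsilon_{k+1}\le(1-\mu\eta_k)^2\varepsilon_k+\eta_k^2V.$$

With $k_0=(L+U)/\mu\ge1$, this reads

$$(k+k_0)^2\varepsilon_{k+1}\le(k+k_0-1)^2\varepsilon_k+V/\mu^2.$$

Summing and using $\varepsilon_0\le\Delta^2$ gives

$$\varepsilon_n\le\frac{k_0^2\Delta^2}{n^2}+\frac V{\mu^2n}.\tag{17}$$

**Bias of $\hat{\mathbf W}$.** Some $\hat{\mathbf w}_i$ may lie on the boundary of $\mathcal W$. The vector $\mathbf n_i=-\nabla_{\mathbf w_i}G(\hat{\mathbf W})$ belongs to the normal cone of $\mathcal W$ at $\hat{\mathbf w}_i$. Since $\mathcal W$ contains the ball of radius $\zeta$ around $\mathbf w^*$,

$$\mathbf n_i^\top(\hat{\mathbf w}_i-\mathbf w^*)\ge\zeta\|\mathbf n_i\|.$$

Let $\bar{\mathbf w}$ be the average of the $\hat{\mathbf w}_i$, and put

$$x^2=\frac1N\sum_i\|\hat{\mathbf w}_i-\bar{\mathbf w}\|^2,\qquad y=\frac1N\sum_i\|\mathbf n_i\|.$$

Take the inner product of $\nabla_{\mathbf w_i}G(\hat{\mathbf W})+\mathbf n_i=\mathbf 0$ with $\hat{\mathbf w}_i-\mathbf w^*$, and average over $i$. Monotonicity of the gradients and $\sum_i\nabla f_i(\mathbf w^*)=\mathbf 0$ give

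$$U\rho x^2+\zeta y\le-\frac1N\sum_i\nabla f_i(\mathbf w^*)^\top(\hat{\mathbf w}_i-\bar{\mathbf w})\le\nabla^*x.$$

It follows that $x\le\nabla^*/(U\rho)$ and $y\le(\nabla^*)^2/(4\zeta U\rho)$.

Averaging the optimality conditions themselves cancels the Laplacian term. By smoothness and strong convexity,

$$\mu\|\bar{\mathbf w}-\mathbf w^*\|\le\|\nabla F(\bar{\mathbf w})\|\le Lx+y.$$

Therefore

$$\Big(\frac1N\sum_i\|\hat{\mathbf w}_i-\mathbf w^*\|^2\Big)^{1/2}\le x+\frac{Lx+y}\mu\le\frac{C_f}{U\rho}.$$

Combining this with (17) through $\|\mathbf a+\mathbf b\|^2\le2\|\mathbf a\|^2+2\|\mathbf b\|^2$ proves (4). ∎
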